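\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CF}{C_{\mathrm{Fb}}}
\newcommand{\CW}{C_{\mathrm{Fb}}^{\mathrm{cw}}}
\newcommand{\CS}{C_{\mathrm{cut}}}

\begin{document}
\title{Exact Cooperation Thresholds for Wideband Gaussian Multicast Networks With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with perfect feedback sends a common message to $K\ge2$ receivers, and Receiver $k$ can broadcast to the others at rate $C_k$. Consider the wideband Gaussian network with independent noises, in which Receiver $k$ alone has capacity $\gamma_k$. We prove that its capacity equals the full-cooperation value $\sum_k\gamma_k$ if and only if $\sum_k\gamma_k/C_k\le1$. For two receivers we find all parameters at which the cut-set bound is the capacity. We also solve the wideband version of Cover's relay problem with feedback: a tree of relays reaches full cooperation if and only if every link can carry the whole message rate, however weak the relays are. These results hold for arbitrary codes.

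The multicast scheme applies to every discrete memoryless channel. For two receivers it is optimal, for every such channel and all link rates, among codes whose receivers also recover the transmitted sequence. In the wideband Gaussian case this optimum has a closed form. Without the recovery requirement, the capacity remains open where the cut-set bound is not attained.
\end{abstract}

\section{Introduction}
In the relay channel, a node that hears the transmitter helps the receiver to decode. Cover and El Gamal \cite{CEG} gave the cut-set bound and the decode-forward and compress-forward strategies. These were extended to multicast networks as noisy network coding \cite{NNC} and distributed decode-forward \cite{DDF}. Cover \cite{Cover} asked how fast a link from the relay to the receiver must be for the two to perform as one node. For Gaussian channels without feedback no finite rate suffices \cite{WBO,EGN}. A related question arises when all nodes want the message and talk to each other \cite{DFK,DS}. There the capacity is known for special classes; see \cite{FY,LSW}.

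Other work has studied feedback to the transmitter. Achievable rates were given for one relay by Gabbai and Bross \cite{GB} and by Bross and Wigger \cite{BW}. Wu \cite{Wu} treated the discrete memoryless multicast network (DM-MN), in which the receivers may also transmit. In his schemes the transmitter forwards the compression indices that are fed back to it, and the receivers decode them with the message. These rates improve on earlier lower bounds, but they leave open how far feedback can take a network.

In this paper we study the DM-MN whose receivers cooperate over noiseless links. For the wideband Gaussian network with perfect feedback we determine exactly which link rates give full cooperation, for any number of receivers. For two receivers we determine exactly when the cut-set bound is attained. For two receivers and any discrete memoryless channel, we find the best rate of all codes in which, as in \cite{Wu}, the receivers recover the transmitted sequence.

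Our scheme keeps the forwarding and backward decoding of \cite{Wu}, but the transmitter chooses the descriptions that the receivers exchange. Transmitter-chosen descriptions appear in \cite{SW}. Decoding a feedback code backwards through the reverse channel is the idea of \cite{OW}, and our binning rounds follow interactive channel simulation \cite{YGA}. Our converses condition on the past of one output and the future of another, as in \cite{Kaspi,EGN}. They also use dependence balance \cite{HW} and a round-by-round accounting in the spirit of \cite{HLPS}. The main new step is Lemma~\ref{lem:orth}. It shows that near full cooperation, the conference reveals nearly orthogonal information about different receivers' outputs.

Section II describes the model and Section III recalls earlier bounds. Section IV states the results and Section V gives examples. Section VI proves achievability and Section VII proves the converses.

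Notation: Logarithms are natural unless bits are specified. We write $Y=(Y_1,\dots,Y_K)$, $Y_\A=(Y_k:k\in\A)$, $Y_{k,i}^n=(Y_{k,i},\dots,Y_{k,n})$ and $Y_k^n=Y_{k,1}^n$. Also $x^\pm=\max\{\pm x,0\}$. Typical sets are as in \cite{EK}.

\section{System Model}
\subsection{Discrete memoryless multicast networks with feedback}
The channel $P_{Y_1\cdots Y_K|X}$ has finite alphabets and $K\ge2$ receivers. The message $M$ is uniform on $[1:e^{nR}]$. At time $i\in[1:n]$ the transmitter sends $X_i=f_i(M,Y^{i-1})$.

The receivers then hold a conference $\Pi=(\Pi_1,\dots,\Pi_q)$. The code fixes the number of rounds and the order of the speakers. If Receiver $k$ speaks in round $j$, then $\Pi_j\in\mathcal P_j$ is a function of $(Y_k^n,\Pi^{j-1})$, and all receivers hear it. The sum of $\log|\mathcal P_j|$ over the rounds of Receiver $k$ is at most $nC_k$. Each Receiver $k$ estimates $M$ from $(Y_k^n,\Pi)$.

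The capacity $\CF$ is the supremum of the rates at which all average error probabilities can be made to vanish. If every receiver must also recover $X^n$, we speak of \emph{codeword decoding} and write $\CW$. Clearly $\CW\le\CF$.

This is the DM-MN of \cite{Wu} with perfect feedback and noiseless links between the receivers. There the links run during the transmission, which changes nothing. Such link messages can be postponed, since the transmitter can compute them from the feedback. Conversely, the rounds of successive codewords can be pipelined.

\subsection{Wideband Gaussian networks}
With $W$ channel uses per second, the outputs are
\[
Y_{k,i}=\sqrt{2\gamma_k/W}\,X_i+Z_{k,i},
\]
where $\gamma_k>0$ and the $Z_{k,i}$ are independent standard Gaussians. We require $\sum_iX_i^2\le n$ for all messages and outputs. The rates $R$ and $C_k$ are now in nats per second, and a code lasts $T=n/W$ seconds. Capacities are suprema over $W$. For $\CW$ the input lies in a finite constellation that is fixed as $n\to\infty$, and the supremum is also over constellations. Receiver $k$ alone has capacity $\gamma_k$. A node seeing all outputs has capacity
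\[
\Gamma:=\gamma_1+\dots+\gamma_K .
\]

A \emph{relay tree} has the same outputs and feedback, but only Node 1 decodes. The nodes form a tree rooted at Node 1, and each Node $k\ge2$ has a one-way link of rate $C_k$ to its parent. The case $K=2$ is Cover's relay channel with feedback.

\section{Previous Bounds and Motivation}
\subsection{Cut-set bound and bounds without feedback}
For the wideband multicast network, the cut-set bound \cite{CEG,EK} is
\begin{equation}\label{eq:cut}
\CF\le\CS:=\min_{\B\ne\emptyset}\Big\{\sum_{k\in\B}\gamma_k+\sum_{k\notin\B}C_k\Big\}.
\end{equation}
It equals $\Gamma$ as soon as $C_k\ge\gamma_k$ for all $k$.

For Cover's relay channel without feedback and with $C_2\ge\gamma_2$, letting $W\to\infty$ in \cite[Proposition 2]{EGN} bounds the capacity by
\begin{equation}\label{eq:nofb}
\gamma_1+\frac{\gamma_2C_2}{\gamma_1+C_2}<\Gamma .
\end{equation}

\subsection{Motivation}
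In \cite{NNC,Wu} each node forms a description from its own signals. Its quantization noise is then independent of the message and harms the decoders. With feedback, the transmitter can choose the descriptions after seeing the outputs. It can make them add up exactly to the input that it sent.

Let $X$ be a sum of independent descriptions, where the $k$th has power $p_k$ and is correlated only with $Y_k$. This description must supply the entire correlation between $X$ and $Y_k$. At low signal-to-noise ratio its rate is therefore $\gamma_k/p_k$. Since $\sum_kp_k=1$, this suggests the condition $\sum_k\gamma_k/C_k\le1$. We show that no code does better.

\section{Main Results}
\subsection{Wideband Gaussian networks with feedback}
\begin{Theorem}\label{th:K}
For the wideband Gaussian multicast network with perfect feedback, $\CF=\Gamma$ if and only if
\begin{equation}\label{eq:harm}
\sum_{k=1}^K\frac{\gamma_k}{C_k}\le1 .
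\end{equation}
\end{Theorem}
\begin{proof} See Sections \ref{sec:wide} and \ref{sec:gconv}. \end{proof}

\begin{Remark}
By the Cauchy--Schwarz inequality, the least total conference rate for full cooperation is $(\sum_k\sqrt{\gamma_k})^2$. For equal receivers this is $K$ times what the cut-set bound requires.
\end{Remark}

\begin{Theorem}\label{th:tree}
A wideband Gaussian relay tree with perfect feedback has capacity $\Gamma$ if and only if $C_k\ge\Gamma$ for every $k\ge2$.
\end{Theorem}
\begin{proof} See Sections \ref{sec:tree} and \ref{sec:gconv}. \end{proof}

For $K=2$, let $R_0$ be the largest $R\in[0,\CS]$ such that
\begin{equation}\label{eq:R0}
\sqrt{\gamma_1\gamma_2}\le\sqrt{(\gamma_1+C_2-R)(\gamma_2+C_1-R)}+\sqrt{(\Gamma-R)(\Gamma-R+C_1+C_2)} .
\end{equation}
The inequality holds at $R=0$, and its right side decreases in $R$.

\begin{Theorem}\label{th:two}
For the wideband Gaussian multicast network with two receivers and perfect feedback:
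\begin{itemize}
\item[(a)] $\CF\ge\CW=R_0$.
\item[(b)] $\CF=\CS$ if and only if one of the following holds:
\begin{subequations}\label{eq:three}
\begin{align}
\gamma_1/C_1+\gamma_2/C_2&\le1,\label{eq:f0}\\
(\gamma_2-C_2)(\gamma_2+C_1)&\ge\gamma_1\gamma_2,\label{eq:f1}\\
(\gamma_1-C_1)(\gamma_1+C_2)&\ge\gamma_1\gamma_2.
\end{align}
\end{subequations}
The capacity is then $\Gamma$, $\gamma_1+C_2$ or $\gamma_2+C_1$, respectively.
\end{itemize}
\end{Theorem}
\begin{proof} See Sections \ref{sec:wide} and \ref{sec:gconv}. \end{proof}

\subsection{Discrete memoryless networks with feedback}
Choose $P_X$, an integer $r$, and finite-valued variables $U^r=(U_1,\dots,U_r)$ with an arbitrary pmf $P_{U^r|XY}$ under which $X$ is a function of $U^r$. Choose also a speaker $s(j)\in[1:K]$ for each $j$. Define
\[
I_{jk}=I(U_j;Y_k|U^{j-1}),\qquad \underline I_j=\min_kI_{jk},\qquad L_k=\sum_{j:\,s(j)=k}(I_{jk}-\underline I_j).
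\]
Let $R^*$ be the supremum over these choices of
\begin{equation}\label{eq:rate}
\sum_{j=1}^r\underline I_j+\sum_{k=1}^K\min\{C_k,L_k\}-I(U^r;Y|X).
\end{equation}

\begin{Theorem}\label{th:ach}
For every discrete memoryless channel and every $K$, we have $\CF\ge\CW\ge R^*$.
\end{Theorem}
\begin{proof} See Section \ref{sec:scheme}. \end{proof}

\begin{Theorem}\label{th:dm}
For every discrete memoryless channel with $K=2$ and all $C_1,C_2\ge0$:
\begin{itemize}
\item[(a)] $\CW=R^*$.
\item[(b)] Codes that use the feedback of at most one receiver achieve no rate above $R^*$.
\item[(c)] Suppose the rows of $P_{Y_1|X}$ are distinct. Then $\CF$ equals the cut value $\max_{P_X}I(X;Y_1)+C_2$ if and only if $R^*$ does.
\end{itemize}
\end{Theorem}
\begin{proof} See Section \ref{sec:dconv}. \end{proof}

\begin{Remark}
The receivers in \cite{Wu} decode every forwarded index, and hence the transmitted sequence. Theorem~\ref{th:dm}(a) gives the limit of all such schemes on these two-receiver networks.
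\end{Remark}

\section{Examples}
\subsection{Cover's relay channel}
Let $\gamma_1=\gamma_2=\gamma$ and $C_2=2\gamma$. By Theorem~\ref{th:tree} the capacity with feedback is $2\gamma$. By \eqref{eq:nofb} it is at most $5\gamma/3$ without feedback. For general gains the critical link rate with feedback is $\gamma_1+\gamma_2$. It does not vanish with $\gamma_2$, although the cut-set bound asks only for $C_2\ge\gamma_2$.

\subsection{Symmetric Gaussian multicast network}
Let $K=2$, $\gamma_1=\gamma_2=\gamma$ and $C_1=C_2=C\le2\gamma$. Solving \eqref{eq:R0} gives
\[
R_0=\gamma+C-\frac{C^2}{4\gamma}.
\]
This is at least $7/8$ of $\CS=\gamma+\min\{C,\gamma\}$. For $0<C<2\gamma$, Theorem~\ref{th:two}(b) shows that $\CF<\CS$.

\subsection{Binary symmetric channels}
Let $X$ be uniform, and let $Y_1,Y_2$ be its outputs through independent binary symmetric channels with crossover probability $p$. The same joint law arises from $X=Y_E\oplus N$. Here $E$ is uniform on $\{1,2\}$, $N$ is Bernoulli with parameter $p'=p^2/(p^2+(1-p)^2)$, and $E,N,Y$ are independent.

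Take $U_1=E$. For $k=1,2$, let Receiver $k$ speak $U_{k+1}$, which equals $X$ if $E=k$ and is constant otherwise. Then $L_k=\frac12[h(p'*p*p)-h(p')]$, where $h$ is the binary entropy and $*$ is binary convolution. If $C_k\ge L_k$ for both $k$, then \eqref{eq:rate} equals
\[
I(E,X;Y)-I(E;Y|X)=I(X;Y),
\]
which is the full-cooperation capacity. For $p=0.1$, links of $0.301$ bit suffice. Exchanging the outputs takes $0.680$ bit per link, and the cut-set bound requires $0.211$ bit.

\section{Achievable Rates for Multicast Networks With Feedback}
\subsection{Scheme for Theorem \ref{th:ach}}\label{sec:scheme}
Fix a choice for which \eqref{eq:rate} is positive, and a small $\eta>0$. Choose $\ell_j\in[0,I_{j,s(j)}-\underline I_j]$ with $\sum_{j:s(j)=k}\ell_j=\min\{C_k,L_k\}$. Put
\[
\rho_j=H(U_j|U^{j-1})-\underline I_j-\ell_j+\eta,\qquad R_a=H(X)-\eta,\qquad R_c=(H(U^r|X,Y)-\eta)^+ .
\]
Then, for all $j$ and $k$,
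\begin{equation}\label{eq:bins}
\rho_j\ge H(U_j|U^{j-1},Y_{s(j)})+\eta,\qquad \rho_j+\ell_j\ge H(U_j|U^{j-1},Y_k)+\eta .
\end{equation}
Let $R=R_a+R_c-\sum_j\rho_j$. Since $H(U^r)=H(X)+H(U^r|X)$, this is at least \eqref{eq:rate} minus $(r+2)\eta$.

We send messages $m_1,\dots,m_B\in[1:e^{nR}]$ in $B$ blocks of length $n$, followed by a termination block; see Table~\ref{tab}. The typicality parameters $\epsilon_0<\epsilon_1<\epsilon$ are small compared with $\eta$.

\begin{table}[ht]
\centering
\caption{The coding scheme}\label{tab}
\begin{tabular}{lccccc}
\toprule
Block&1&2&$\cdots$&$B$&Termination\\
\midrule
Carries&$m_1$&$(m_2,\omega_1)$&$\cdots$&$(m_B,\omega_{B-1})$&$\omega_B$\\
Decoded using&$\omega_1$&$\omega_2$&$\cdots$&$\omega_B$&\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Codebook}
Fix a one-to-one map $a\mapsto x^n(a)$ from $[1:e^{nR_a}]$ to the $\epsilon_0$-typical sequences. For each block, draw the following independent uniformly random functions:
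\begin{itemize}
\item $\psi$, which maps tuples $\mathbf u=(u_1^n,\dots,u_r^n)$ to $[1:e^{nR_c}]$;
\item $\phi_j$ and $\chi_j$, which map sequences $u_j^n$ to $[1:e^{n\rho_j}]$ and $[1:e^{n\ell_j}]$.
\end{itemize}

\subsubsection{Source encoding}
Let $\omega_0$ be constant. In block $b$ the transmitter rewrites $(m_b,\omega_{b-1})$ as a pair $(a_b,c_b)\in[1:e^{nR_a}]\times[1:e^{nR_c}]$ and sends $x^n(a_b)$. After learning $y^n$, it picks the first $\mathbf u$ that is jointly $\epsilon$-typical with $(x^n,y^n)$ and has $\psi(\mathbf u)=c_b$. It sets $\omega_b=(\phi_1(u_1^n),\dots,\phi_r(u_r^n))$.

With probability tending to one, $(x^n,y^n)$ is $\epsilon_1$-typical. There is then at least one jointly typical $\mathbf u$, and there are at least $e^{n(H(U^r|X,Y)-\eta/2)}$ of them \cite[Ch.~2]{EK}. The search therefore fails with probability at most $\exp(-e^{n\eta/2})$.

\subsubsection{Termination}
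Let $\A=\{k:C_k>0\}$. For any receiver $l$ we have $\underline I_j+\ell_j\le I(U_j;Y_l,Y_\A|U^{j-1})$. Summing over $j$ shows that \eqref{eq:rate} is at most $I(X;Y_l,Y_\A)$, which is thus positive. Let the receivers in $\A$ broadcast their outputs for a small fraction of the channel uses. An ordinary common-message code then has a positive rate. It delivers $\omega_B$ in $O(n)$ uses, independently of $B$.

\subsubsection{Receiver encoding}
The receivers treat the blocks in the order $b=B,\dots,1$. Suppose they all know $\omega_b$ and $u_1^n,\dots,u_{j-1}^n$. Receiver $s(j)$ finds the unique $u_j^n$ that has the known value of $\phi_j$ and is jointly typical with these sequences and its own output. It broadcasts $\chi_j(u_j^n)$. Every other receiver then finds $u_j^n$ in the same way, using both $\phi_j$ and $\chi_j$.

The transmitter's choice of $\mathbf u$ does not depend on the functions $\phi_j,\chi_j$ of that block. Receiver $k$ has at most $e^{n(H(U_j|U^{j-1},Y_k)+\eta/2)}$ typical candidates. By \eqref{eq:bins}, each step fails with probability at most $e^{-n\eta/2}$.

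\subsubsection{Decoding}
After $r$ rounds every receiver knows $\mathbf u$. This gives $c_b=\psi(\mathbf u)$. It also gives $x^n$, and hence $a_b$, because $X$ is a function of $U^r$. Thus every receiver knows $(m_b,\omega_{b-1})$ and can move on to block $b-1$.

Letting $n\to\infty$, then $B\to\infty$ and $\eta\to0$, proves Theorem~\ref{th:ach}.

\subsection{Wideband Gaussian multicast networks}\label{sec:wide}
\begin{Lemma}\label{lem:theta}
Let $\theta\in\mathbb R^K$ be a random vector with finite support and $\E\theta_k=\sqrt{\gamma_k}$. Let $s(\theta)$ be an index at which $\theta_k^2$ is largest. Put $e=\E\min_l\theta_l^2$ and $\Lambda_k=\E[(\theta_k^2-\min_l\theta_l^2)\mathbf 1\{s(\theta)=k\}]$. Then
\begin{equation}\label{eq:theta}
\CW\ge\Gamma-\E|\theta|^2+e+\sum_k\min\{C_k,\Lambda_k\}.
\end{equation}
\end{Lemma}
\begin{proof}
By continuity we may take $\theta$ uniform on a list $\theta^{(1)},\dots,\theta^{(r)}$. Let $U_1,\dots,U_r$ be independent uniform signs, and put
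\[
X=r^{-1/2}\sum_jU_j,\qquad w_k=r^{-1/2}\sum_j\theta^{(j)}_kU_j-\sqrt{\gamma_k}\,X .
\]
By symmetry $\E[U_j|X]=r^{-1/2}X$, so $\E[w_k|X]=0$.

Apply a finite quantizer $\kappa$ to each output. For a standard Gaussian $Z$, let $\pi$ be the pmf of $\kappa(Z)$. Put $\tau(y)=\E[Z|\kappa(Z)=y]$ and $J=\E\,\tau(\kappa(Z))^2$. A fine quantizer makes $J$ close to one. With $\alpha=\sqrt{2/W}$, the quantized channel is
\[
P(y|x)=\prod_k\pi(y_k)\big(1+\alpha\sqrt{\gamma_k}\,x\,\tau(y_k)+O(\alpha^2)\big).
\]
Define
\[
P(y|u^r)=P(y|x)+\alpha\Big(\prod_k\pi(y_k)\Big)\sum_kw_k\,\tau(y_k).
\]
For small $\alpha$ this is a pmf. It is consistent with the channel because $\E[w_k|X]=0$. Expanding the mutual informations to second order in $\alpha$ gives, as $W\to\infty$,
\[
W I_{jk}\to J(\theta_k^{(j)})^2/r,\qquad W I(U^r;Y|X)\to J\sum_k\E w_k^2=J(\E|\theta|^2-\Gamma).
\]
Apply Theorem~\ref{th:ach} and let $J\to1$. The scheme sends typical input sequences except in the termination block, whose share of the energy vanishes as $B\to\infty$. So an arbitrarily small rescaling of $X$ meets the power constraint.
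\end{proof}

\emph{Sufficiency in Theorem \ref{th:K}.} Under \eqref{eq:harm}, choose $p_k\ge\gamma_k/C_k$ with $\sum_kp_k=1$. With probability $p_k$, let $\theta$ be $\sqrt{\gamma_k}/p_k$ times the $k$th unit vector. Then $e=0$, $\Lambda_k=\gamma_k/p_k\le C_k$ and $\E|\theta|^2=\sum_k\Lambda_k$. So \eqref{eq:theta} gives the rate $\Gamma$.

\emph{Achievability of $R_0$.} Let $K=2$. If $C_1=C_2=0$, then $R_0=\min_k\gamma_k$ and a constant $\theta$ suffices. Otherwise put
\[
\delta=\Gamma-R_0,\qquad g=\sqrt{\delta(\delta+C_1+C_2)},\qquad e_k=\frac{\delta C_k}{C_1+C_2}.
\]
Consider the vectors $(\sqrt{C_1+e_1},\pm\sqrt{e_1})$ and $(\pm\sqrt{e_2},\sqrt{C_2+e_2})$. Multiply the two with plus signs by $\sqrt\lambda$ and the other two by $\sqrt{1-\lambda}$. Call the results $v_1,\dots,v_4$.

The matrix $G=\sum_av_av_a^{\mathsf T}$ has diagonal entries $C_k+\delta$ and off-diagonal entry $(2\lambda-1)g$. Choose $\lambda\in[0,1]$ so that this entry is $\min\{g,\sqrt{\gamma_1\gamma_2}\}$. Let $z=(\sqrt{\gamma_1},\sqrt{\gamma_2})$. By \eqref{eq:R0} and $R_0\le\CS$, the matrix $G-zz^{\mathsf T}$ is positive semidefinite. Hence $z=\sum_at_av_a$ with $\sum_at_a^2\le1$.

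Let $\theta=v_a/t_a$ with probability $t_a^2$, and $\theta=0$ otherwise. Then $\E\theta=z$, $e\le\delta$ and $\Lambda_k\le C_k$. Since $\E|\theta|^2=2e+\Lambda_1+\Lambda_2$, the bound \eqref{eq:theta} equals $\Gamma-e\ge R_0$.

\subsection{Relay trees}\label{sec:tree}
The combined output $\sum_k\sqrt{\gamma_k/\Gamma}\,Y_k$ is that of a Gaussian channel with signal-to-noise ratio $2\Gamma/W$. Use the Schalkwijk--Kailath scheme \cite{SK} on it, with the energy constraint handled as in \cite{Wyner}. At any rate $R<\frac W2\log(1+2\Gamma/W)$, an affine function of the combined outputs is within $1/4$ of the integer $M$ with probability tending to one.

This function is a sum of one term per node. Each node rounds its term to a multiple of $1/(4K)$ and adds the values received from its children. It passes on the result modulo the number of messages. Node 1 then recovers $M$ by rounding. Each link has rate $R+T^{-1}\log(4K)$, which is below $\Gamma$ for large $T$. Letting $W\to\infty$ proves sufficiency in Theorem~\ref{th:tree}.

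\section{Converses}
For a partition $(\A,\B)$ of the nodes, put $G_i=(Y_\B^{i-1},Y_{\A,i+1}^n)$. For any $S$, telescoping $H(Y_\B^i,Y_{\A,i+1}^n|S)$ gives Csisz\'ar's identity
\begin{equation}\label{eq:cs}
\sum_i\big[H(Y_{\A,i}|S,G_i)-H(Y_{\B,i}|S,G_i)\big]=H(Y_\A^n|S)-H(Y_\B^n|S).
\end{equation}
Throughout, $\tilde M=(M,X^n)$ under codeword decoding and $\tilde M=M$ otherwise.

\subsection{Proof of Theorem \ref{th:dm}}\label{sec:dconv}
Take $\A=\{1\}$ and $\B=\{2\}$. By Fano's inequality, $H(\tilde M|\Pi,Y_k^n)\le n\epsilon_n$ for $k=1,2$, with $\epsilon_n\to0$. We show that
\begin{equation}\label{eq:main}
R\le R^*+\zeta_n+3\epsilon_n,\qquad \zeta_n:=\frac1n\sum_iH(X_i|\tilde M,Y_2^{i-1}).
\end{equation}

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $(X,Y)=(X_Q,Y_Q)$. Let $U=(U_0,\dots,U_{q+2})$ be the list
\[
(Q,G_Q),\ \Pi_1,\ \dots,\ \Pi_q,\ \tilde M,\ X_Q .
\]
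Put $d_j=I_{j1}-I_{j2}$, and let the receiver with the larger $I_{jk}$ speak. Then $L_1=\sum_jd_j^+$, $L_2=\sum_jd_j^-$ and $\sum_j\underline I_j+L_1=I(U;Y_1)$.

For $1\le j\le q+1$, identity \eqref{eq:cs} gives
\[
nd_j=H(U_j|U_1^{j-1},Y_2^n)-H(U_j|U_1^{j-1},Y_1^n).
\]
Hence the conference rounds contribute $c_1:=H(\Pi|Y_2^n)/n\le C_1$ to $L_1$ and $c_2:=H(\Pi|Y_1^n)/n\le C_2$ to $L_2$. Also $d_{q+1}\le\epsilon_n$ and $d_{q+2}\le\zeta_n$. With $\sigma_k=H(Y_k)-H(Y_k^n)/n\ge0$, the same identity gives $d_0=\sigma_1-\sigma_2$. Therefore \eqref{eq:rate} equals
\begin{align}
&I(U;Y_1)-I(U;Y|X)+\min\{C_2,L_2\}-(L_1-C_1)^+\nonumber\\
&\qquad\ge H(Y_1)+H(Y_2|U,Y_1)-H(Y|X)+c_2-\sigma_1-\epsilon_n-\zeta_n .\label{eq:val}
\end{align}

Since $X_i$ is a function of $(M,Y^{i-1})$, we have $nH(Y|X)=H(Y^n|M)$ and
\[
nH(Y_2|U,Y_1)\ge\sum_iH(Y_{2,i}|\tilde M,\Pi,Y_1^n,Y_2^{i-1})\ge H(Y_2^n|Y_1^n)-nc_2-n\epsilon_n .
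\]
So \eqref{eq:val} is at least $I(M;Y^n)/n-2\epsilon_n-\zeta_n$. This proves \eqref{eq:main}.

In parts (a) and (b) we have $\zeta_n=0$, after exchanging the receivers if necessary. For part (c), note that
\[
n(R-\epsilon_n-C_2)\le I(M;Y_1^n)\le\sum_i\big[I(X_i;Y_{1,i})-I(X_i;Y_{1,i}|M,Y_1^{i-1})\big].
\]
Thus the cut value is an upper bound. As $R$ approaches it, the average of $I(X_i;Y_{1,i}|M,Y_1^{i-1})$ tends to zero.

Because the rows are distinct, $I(X;Y_1)=0$ only when $X$ is constant. By compactness, for each $\beta>0$ there is a $c$ such that $H(X)\le\beta+c\,I(X;Y_1)$ for all $P_X$. Hence the average of $H(X_i|M,Y_1^{i-1})$ also tends to zero. Now \eqref{eq:main}, with the receivers exchanged, shows that $R^*$ reaches the cut value. The other implication follows from Theorem~\ref{th:ach}.

\subsection{Reduction to binary outputs}
Take a sequence of Gaussian codes with rates tending to $R$, with $T\to\infty$, and with vanishing error probability. The bandwidth may vary along the sequence. Under codeword decoding we fix $W$ and the constellation. Below, $o(1)$ refers to this sequence.

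\begin{Lemma}\label{lem:bin}
Without changing the durations, the rates or the link rates, we may assume the following. The outputs are in $\{-1,1\}$. Given $X_i$ they are independent, with means $\sqrt{\gamma_k}X_i$. The inputs satisfy $\sum_iX_i^2\le2T$, and $\max_i|X_i|=o(1)$ uniformly.
\end{Lemma}
\begin{proof}
Fix one code. Replace a use with input $x$ by $L$ uses of the binary channel with input $x\sqrt{2/(WL)}$. Each node adds its $L$ outputs and an independent dither uniform on $[-1,1]$, and divides by $\sqrt L$. By the de Moivre--Laplace local limit theorem, the result converges in total variation to the Gaussian output, uniformly over $|x|\le\sqrt n$. For large $L$ the error probability thus changes as little as we wish. Finally, fix dither values for which it is at most its average.
\end{proof}

From now on $n$ is the length of the binary code. For random sequences $f$ and $g$, define
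\[
\langle f,g\rangle=\frac1{2T}\sum_{i=1}^n\E[f_ig_i],\qquad\text{so that}\quad \|X\|\le1 .
\]
Let $V$ be a sign, and let $\mathcal F\subset\mathcal F'$ be $\sigma$-fields. Pinsker's inequality gives
\begin{equation}\label{eq:pin}
\begin{split}
H(V|\mathcal F)-H(V|\mathcal F')&\ge\tfrac12\E\big(\E[V|\mathcal F']-\E[V|\mathcal F]\big)^2,\\
\log2-H(V|\mathcal F)&\ge\tfrac12\E\big(\E[V|\mathcal F]\big)^2 .
\end{split}
\end{equation}
The second bound is tight within a factor $1+o(1)$ when the conditional mean is uniformly $o(1)$.

Define the entropy deficits
\[
D(\A|S)=\frac{n|\A|\log2-H(Y_\A^n|S)}T\ge0,\qquad \delta=D([1:K]).
\]
The chain rule gives $D([1:K]\,|\,M)=\Gamma\|X\|^2+o(1)$. By Fano's inequality,
\begin{equation}\label{eq:delta}
0\le\delta\le\Gamma\|X\|^2-R+o(1).
\end{equation}
Finally, if each $f_i$ is a function of $(M,Y^{i-1})$, then
\begin{equation}\label{eq:corr}
\langle f,Y_k\rangle=\sqrt{\gamma_k}\,\langle f,X\rangle .
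\end{equation}

\subsection{An orthogonality lemma}
\begin{Lemma}\label{lem:orth}
Let $(\A,\B)$ be a partition. Suppose that each $\Pi_j$ is a function of $(\Pi^{j-1},Y_\A^n)$ or of $(\Pi^{j-1},Y_\B^n)$, and that $H(\tilde M|\Pi,Y_\A^n)\le\epsilon T$. Put $S=(\Pi,\tilde M)$ and
\begin{gather*}
a_\A=D(\A|S,Y_\B^n),\qquad a_\B=D(\B|S,Y_\A^n),\\
\mu_{k,i}=\E[Y_{k,i}|S,Y^{i-1}],\qquad \nu_{k,i}=\E[Y_{k,i}|S,G_i].
\end{gather*}
\begin{itemize}
\item[(i)] Both $\sum_{k\in\A}\|\mu_k\|^2$ and $\sum_{k\in\A}\|\nu_k\|^2$ are at most $a_\A$, and $a_\A\le\delta+H(S|Y_\B^n)/T$. The same holds with $\A$ and $\B$ exchanged.
\item[(ii)] There is an $e\in[0,\delta+\epsilon]$ such that $|\langle\nu_k,\nu_l\rangle|\le\sqrt{e(a_\A+a_\B-e)}$ for $k\in\A$, $l\in\B$.
\item[(iii)] $|\langle\mu_k,\mu_l\rangle|\le3\sqrt{(\delta+\epsilon)(a_\A+a_\B)}$ for $k\in\A$, $l\in\B$.
\end{itemize}
\end{Lemma}
\begin{proof}
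(i) Expand $H(Y_\A^n|S,Y_\B^n)$ by the chain rule, forwards for $\mu$ and backwards for $\nu$. Drop the extra conditioning and apply subadditivity and \eqref{eq:pin}. For $\B$, expand forwards in both cases. The bound on $a_\A$ follows from $D(\A|Y_\B^n)\le\delta$.

(ii) Let $S_j=\Pi^j$ for $0\le j\le q$, and $S_{q+1}=S$. Define $a_\A(j)$, $a_\B(j)$ and $\nu_k(j)$ with $S_j$ in place of $S$. Put
\[
F_\A(j)=\frac1T\sum_i\big[|\A|\log2-H(Y_{\A,i}|S_j,G_i)\big],
\]
and define $F_\B(j)$ likewise. Set $F_\A(-1)=F_\B(-1)=0$ and $\nu_k(-1)=0$. Write $\Delta_j$ for the increment from $j-1$ to $j$.

By \eqref{eq:cs}, $F_\A(j)-F_\B(j)=D(\A|S_j)-D(\B|S_j)=a_\A(j)-a_\B(j)$. We can therefore define
\[
\Psi(j):=a_\A(j)-F_\A(j)=a_\B(j)-F_\B(j),
\]
and $\Psi(j)\ge0$ as in (i). Let $e_j=\min\{\Delta_jF_\A,\Delta_jF_\B\}\ge0$. There are three cases.
\begin{itemize}
\item For $j=0$, we have $e_0\le a_\A(0)-\Psi(0)\le\delta-\Psi(0)$.
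\item For $1\le j\le q$, a message computed from $Y_\A^n$ leaves $a_\B$ unchanged, and one computed from $Y_\B^n$ leaves $a_\A$ unchanged. So $e_j\le-\Delta_j\Psi$.
\item For $j=q+1$, we have $\Delta_ja_\B\le\epsilon$, so $e_j\le\epsilon-\Delta_j\Psi$.
\end{itemize}
Summing gives $e:=\sum_je_j\le\delta+\epsilon$.

For each $i$, the conditional means $\nu_{k,i}(j)$ form a martingale in $j\ge0$. So increments with different $j$ are orthogonal. By \eqref{eq:pin}, $\|\Delta_j\nu_k\|^2\le\Delta_jF_\A$ and $\|\Delta_j\nu_l\|^2\le\Delta_jF_\B$. Two applications of the Cauchy--Schwarz inequality give
\[
|\langle\nu_k,\nu_l\rangle|\le\sum_j\sqrt{e_j(\Delta_jF_\A+\Delta_jF_\B-e_j)}\le\sqrt{e(a_\A+a_\B-e)} .
\]

(iii) Conditioning on a message computed by one side cannot increase the mutual information between the two sides. Hence
\[
I(Y_\A^n;Y_\B^n|S)\le I(Y_\A^n;Y_\B^n)+\epsilon T\le(\delta+\epsilon)T .
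\]
Let $\xi_i=\E[Y_{l,i}|S,Y_\B^{i-1}]$. By \eqref{eq:pin}, both $\|\mu_l-\xi\|^2$ and $\|\nu_l-\xi\|^2$ are at most
\[
\frac1T\sum_iI(Y_\A^n;Y_{\B,i}|S,Y_\B^{i-1})\le\delta+\epsilon .
\]
Now $\xi_i$ is a function of $(S,Y^{i-1})$ and also of $(S,G_i)$. So $\langle\mu_k,\xi\rangle=\langle Y_k,\xi\rangle=\langle\nu_k,\xi\rangle$, and
\[
\langle\mu_k,\mu_l\rangle=\langle\nu_k,\nu_l\rangle+\langle\mu_k,\mu_l-\xi\rangle-\langle\nu_k,\nu_l-\xi\rangle .
\]
Parts (i) and (ii) finish the proof.
\end{proof}

\subsection{Converses for Theorems \ref{th:K}--\ref{th:two}}\label{sec:gconv}
\emph{Theorem \ref{th:K}.} Let $R=\Gamma$. By \eqref{eq:cut}, all $C_k$ are positive. By \eqref{eq:delta}, $\|X\|\to1$ and $\delta\to0$. Apply Lemma~\ref{lem:orth} with $\A=\{k\}$ for each $k$. The sequences $\mu_k$ do not depend on the partition, so
\[
\|\mu_k\|^2\le C_k+o(1),\qquad \langle\mu_k,\mu_l\rangle=o(1)\quad(k\ne l).
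\]
Let $\sigma=\sum_k\gamma_k/C_k$ and $f=\sum_k(\sqrt{\gamma_k}/C_k)\,\mu_k$. Then $\|f\|^2\le\sigma+o(1)$. Since $X_i$ is a function of $(S,Y^{i-1})$, equation \eqref{eq:corr} gives $\langle X,\mu_k\rangle=\langle X,Y_k\rangle=\sqrt{\gamma_k}\|X\|^2$. Thus $\langle X,f\rangle\to\sigma$. The Cauchy--Schwarz inequality yields $\sigma\le\sqrt\sigma$, which is \eqref{eq:harm}.

\emph{Theorem \ref{th:tree}.} Again let $R=\Gamma$, so that $C_k>0$, $\|X\|\to1$ and $\delta\to0$. Let $\B$ be the subtree rooted at Node $k$, and let $\Pi$ be the message on the link from Node $k$ to its parent. It is a function of $Y_\B^n$, and the decoder's estimate is a function of $(\Pi,Y_\A^n)$. So Lemma~\ref{lem:orth} applies, with $a_\A\le\Gamma+o(1)$ and $a_\B\le C_k+o(1)$.

Write $\gamma_\A=\sum_{l\in\A}\gamma_l$ and $\gamma_\B=\Gamma-\gamma_\A$. Put
\[
f=\frac1\Gamma\sum_{l\in\A}\sqrt{\gamma_l}\,\mu_l+\frac1{C_k}\sum_{l\in\B}\sqrt{\gamma_l}\,\mu_l,\qquad \sigma=\frac{\gamma_\A}\Gamma+\frac{\gamma_\B}{C_k}.
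\]
By (i), the two sums have squared norms at most $\gamma_\A a_\A$ and $\gamma_\B a_\B$. By (iii), their inner product is $o(1)$. So $\|f\|^2\le\sigma+o(1)$ and $\langle X,f\rangle\to\sigma$. As before $\sigma\le1$, which says that $C_k\ge\Gamma$.

\emph{Theorem \ref{th:two}.} Take $\B=\{1\}$ and $\A=\{2\}$. Let $\hat X=X$ under codeword decoding, and $\hat X_i=\E[X_i|M,Y_1^{i-1}]$ otherwise. In both cases $\hat X_i$ is a function of $(S,G_i)$ and also of $(M,Y^{i-1})$, and $\langle\hat X,X\rangle=\|\hat X\|^2$. By \eqref{eq:corr}, the residual $\nu_k-\sqrt{\gamma_k}\hat X$ is orthogonal to $\hat X$.

Pass to a subsequence on which $\|\hat X\|^2\to t\le1$, and let $\bar\delta\ge\limsup\delta$. Lemma~\ref{lem:orth} gives
\[
\|\nu_k\|^2\le C_k+\bar\delta+o(1),\qquad \langle\nu_1,\nu_2\rangle\le\sqrt{\bar\delta(\bar\delta+C_1+C_2)}+o(1).
\]
Here we used that $e(C_1+C_2+2\bar\delta-e)$ increases on $[0,\bar\delta]$. The Cauchy--Schwarz inequality for the two residuals now yields
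\begin{equation}\label{eq:t}
t\sqrt{\gamma_1\gamma_2}\le\sqrt{(C_1+\bar\delta-t\gamma_1)(C_2+\bar\delta-t\gamma_2)}+\sqrt{\bar\delta(\bar\delta+C_1+C_2)},
\end{equation}
where all factors are nonnegative.

Under codeword decoding, \eqref{eq:delta} allows $\bar\delta=t\Gamma-R$. The first product becomes $(t\gamma_2+C_1-R)(t\gamma_1+C_2-R)$. Raising $t$ to one increases its square root by at least $(1-t)\sqrt{\gamma_1\gamma_2}$ and does not decrease the second root. So \eqref{eq:R0} holds and $R\le R_0$. This proves part (a).

For part (b), suppose that unrestricted codes approach $R=\CS$. If $R=\Gamma$, then Theorem~\ref{th:K} gives \eqref{eq:f0}. If $R=\gamma_1+C_2$, then
\[
\gamma_1-o(1)\le I(M;Y_1^n)/T\le D(\{1\}|M)=\gamma_1\|\hat X\|^2+o(1),
\]
so $t=1$. With $\bar\delta=\Gamma-R=\gamma_2-C_2$, inequality \eqref{eq:t} becomes \eqref{eq:f1}. The third cut is symmetric.

Conversely, \eqref{eq:f0} gives $\CF=\Gamma$ by Theorem~\ref{th:K}. Suppose \eqref{eq:f1} holds. Then $C_2<\gamma_2$. Its left side is at most $\gamma_2(\gamma_2+C_1-C_2)$, so also $\gamma_1+C_2\le\gamma_2+C_1$. Thus $\CS=\gamma_1+C_2$, and \eqref{eq:R0} holds at this rate. Part (a) gives $\CF=\CS$. The third condition is symmetric.

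\section{Conclusion}
With perfect feedback, wideband Gaussian receivers perform as one node exactly when $\sum_k\gamma_k/C_k\le1$. A tree of relays does so exactly when every link has rate at least $\Gamma$. For two receivers, \eqref{eq:three} lists all cases in which the cut-set bound is the capacity. Outside these cases we have shown only that $R_0\le\CF<\CS$. It remains open whether codes without codeword decoding can exceed $R_0$. The exact thresholds at finite bandwidth are also open.

\begin{thebibliography}{99}
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{DDF} S. H. Lim, K. T. Kim, and Y.-H. Kim, ``Distributed decode--forward for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
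\bibitem{Cover} T. M. Cover, ``The capacity of the relay channel,'' in \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem{WBO} X. Wu, L. P. Barnes, and A. \"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{EGN} A. El Gamal, A. Gohari, and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.
\bibitem{DFK} S. C. Draper, B. J. Frey, and F. R. Kschischang, ``Interactive decoding of a broadcast message,'' in \emph{Proc. Allerton Conf.}, 2003.
\bibitem{DS} R. Dabora and S. D. Servetto, ``Broadcast channels with cooperating decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{FY} R. K. Farsani and W. Yu, ``Capacity bounds for broadcast channels with bidirectional conferencing decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
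\bibitem{LSW} N. Le Gouic, Y. Steinberg, and M. Wigger, ``On the optimality of decode and forward for some cooperative broadcast channels,'' arXiv:2601.08592.
\bibitem{GB} Y. Gabbai and S. I. Bross, ``Achievable rates for the discrete memoryless relay channel with partial feedback configurations,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{BW} S. I. Bross and M. Wigger, ``On the relay channel with receiver--transmitter feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Wu} Y. Wu, ``Achievable rates for discrete memoryless multicast networks with and without feedback,'' arXiv:1504.04515.
\bibitem{SW} O. Shayevitz and M. Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{OW} J. M. Ooi and G. W. Wornell, ``Fast iterative coding techniques for feedback channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
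\bibitem{YGA} M. H. Yassaee, A. Gohari, and M. R. Aref, ``Channel simulation via interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{Kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{HW} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I,'' and J. P. M. Schalkwijk, Part II, \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.
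\bibitem{Wyner} A. D. Wyner, ``On the Schalkwijk--Kailath coding scheme with a peak energy constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\end{thebibliography}
\end{document}
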